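# How Wide Must a GNN with Mean Aggregation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a graph neural network (GNN) can make up for short feature vectors by using more layers, when it must classify correctly on graphs of all sizes. For mean aggregation and threshold classification, the answer depends on the combination functions. If they may be arbitrary continuous functions, every GNN is exactly equivalent to one with feature vectors of dimension two. Dimension one fails already for a formula of alternation-free modal logic. If they are piecewise linear, that is, ReLU networks of any size, then every additional dimension adds expressive power that no number of layers can replace. The same method shows that no fixed dimension suffices for ReLU GNNs with sum aggregation. All lower bounds hold with a single vertex label.

## 1 Introduction

A graph neural network stores a vector at each vertex and repeatedly updates it, using an aggregate of the vectors at the successors. Since the work of Barceló et al. (2020), the vertex properties that GNNs define have been compared with those of modal logics; see Kuusisto and Lutz (2026) for a survey. The usual translations from logic reserve a few components of the vector for each subformula. The dimension of the vectors, which we call the *width*, thus grows with the formula. We ask whether growing width is ever necessary if the number of layers is unrestricted.

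The question becomes substantial in a model isolated by Schönherr and Lutz (2025): GNNs with mean aggregation, continuous combination functions and threshold classification. They prove that, relative to monadic second-order logic (MSO), this model captures alternation-free modal logic (AFML). For a formula with $n$ subformulas, their translations have width $3n+1$ with truncated ReLU and $13n+1$ with sigmoid. With max or sum aggregation, all data at a vertex can be packed into one real number from a discrete set. Means, however, are dense in convex sets of high dimension, and these cannot be packed continuously into fewer dimensions.

Our first result is that width two nevertheless suffices, for every GNN in this model and without any error. The narrow GNN does not pack its data. It runs each subcomputation on top of whatever its two registers hold, and afterwards undoes it. Width two is optimal, even relative to MSO.

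Our second result concerns piecewise linear combination functions, which are those computed by ReLU networks (Arora et al. 2018). Here width $w+1$ is strictly more expressive than width $w$, for every $w$. The narrower GNN may have any number of layers, arbitrary real weights, and arbitrarily large ReLU networks inside each layer. Table 1 gives an overview.

| | Arbitrary | Continuous | Piecewise linear |
|---|---|---|---|
| Mean | 1 (Prop. 1) | **2** (Th. 1) | **none; strict at every width** (Th. 2) |
| Sum | 1 (Prop. 1) | 1 (Prop. 1) | **none** (Th. 2) |
| Max | 1 (Prop. 1) | 1 (Prop. 1) | 1 (Prop. 1) |

*Table 1: Least width that attains the full uniform expressive power, by type of combination function.*

**Related Work.** Amir et al. (2023) and Bravo, Kozachinskiy, and Rojas (2024) show that one dimension suffices to match color refinement. This concerns telling graphs apart rather than defining a given property with a threshold. Loukas (2020) bounds the product of depth and width from below in terms of the graph size. Wagstaff et al. (2019) bound the dimension of a single aggregation of real inputs. Neither bound rules out trading width for depth. For feedforward ReLU networks on $[0,1]^d$, such a trade is possible down to width $d+3$ (Hanin 2019). Barceló et al. (2025) separate activation functions for GNNs of unbounded width. We are not aware of an earlier exact collapse or depth-independent width hierarchy for the models considered here.

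Our upper bound takes the idea of restoring registers from Ben-Or and Cleve (1992), who evaluate arithmetic formulas with three registers. The term *transparent* is from Buhrman et al. (2014). To pass from polynomials to continuous functions, we prove a variant of the superposition theorem of Kolmogorov (1957), following the Baire category proof of Kahane (1975). Our lower bound is in the spirit of pebbling bounds for tree evaluation (Paterson and Hewitt 1970; Cook et al. 2012), but must also cover GNNs that add several values into one register.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For a space $E$ of functions, $E|X$ is the space of their restrictions to $X$.

**Graph Neural Networks.** We use the model of Schönherr and Lutz (2025). Graphs are finite and directed. Vertices are labeled with subsets of a finite set $\Pi$, and we fix some $P\in\Pi$. A *feature* is a real-valued function on pointed graphs, and labels are viewed as features with values 0 and 1. The feature $\mathsf Mf$ is the mean of $f$ over the successors, or 0 if there are none.

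A *Mean-GNN* with $L$ layers starts from the vector $F_0$ of labels and computes vectors of features
$$F_{t+1}=C_t(F_t,\mathsf MF_t)\qquad(0\le t<L),$$
where the $C_t$ are its *combination functions*. It *computes* the components of $F_L$. It *defines* the property obtained by applying a classification function to $F_L$. A *threshold* classification function compares one component with a constant, using $>$ or $\ge$. Sum-GNNs and Max-GNNs are defined analogously. The *width* is the largest dimension of $F_1,\dots,F_L$.

The superscripts $c$ and $pl$ require continuous and piecewise linear combination functions, and $t$ requires threshold classification. The suffix $[w]$ bounds the width by $w$. We identify a class of GNNs with the class of properties that it defines uniformly, that is, on all graphs. By compactness and induction on the layers, features computed by Mean$^c$-GNNs are bounded.

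The easy cases follow by coding.

**Proposition 1.**
1. Sum$^{c,t}$-GNN$[1]$ = Sum-GNN.
2. Mean-GNN$[1]$ = Mean-GNN.
3. Max$^{pl,t}$-GNN$[1]$ = Max-GNN.

**Modal Logic.** AFML consists of the formulas built from literals and $\Box\bot$ using $\wedge,\vee,\Diamond$, together with their negations. Schönherr and Lutz (2025) prove that Mean$^{c,t}$-GNN $\cap$ MSO = AFML.

**Distributions of Successors.** Let $\Omega$ be a finite set of pointed graphs, which we identify with the unit vectors of $\mathbb R^\Omega$. For $\mu\in\mathbb R^\Omega$, put $\mu(f)=\sum_{u\in\Omega}\mu_uf(u)$. A probability distribution $\mu$ with rational weights is *realized* by a fresh unlabeled root whose successors are the distinguished vertices of disjoint copies of members of $\Omega$, in the proportions $\mu$. At this root, a Mean$^c$-GNN computes
$$F_0[\mu]=0,\qquad F_{t+1}[\mu]=C_t(F_t[\mu],\mu(F_t)).\tag{1}$$
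This recursion extends continuously to all distributions. It defines $h[\mu]$ for every feature $h$ computed by a Mean$^c$-GNN. Since rational distributions are dense, $h[\mu]$ is independent of the GNN computing $h$, and it is linear in $h$.

**Piecewise Linear Maps.** A map is *piecewise linear* (PL) if it is continuous and affine on each chamber of a finite arrangement of hyperplanes. Its *germ* at $p$ is
$$\partial_pf(z)=\lim_{\varepsilon\downarrow0}\,(f(p+\varepsilon z)-f(p))/\varepsilon .$$
Germs are positively homogeneous PL maps and obey the chain rule. For small $z$, we have $f(p+z)=f(p)+\partial_pf(z)$.

**Lemma 1.** Let $W$ be a subspace such that every hyperplane of the arrangement through $p$ contains $p+W$. Then $\partial_pf(z+u)=\partial_pf(z)+\partial_pf(u)$ for all $z$ and all $u\in W$. In particular, $\partial_pf$ is linear on $W$.

*Proof.* The hyperplanes through $p$, moved to the origin, divide the space into closed convex cones. Each cone contains $W$, and $\partial_pf$ is linear on each. ∎

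## 3 Continuous Setting

The results of this section are collected in the following theorem.

**Theorem 1.**
1. Every feature computed by a Mean$^c$-GNN is computed by one of width two. Hence Mean$^{c,t}$-GNN$[2]$ = Mean$^{c,t}$-GNN.
2. The formula $\Diamond(P\wedge\Diamond P)\wedge\Diamond(P\wedge\Diamond\neg P)$ is not in Mean$^{c,t}$-GNN$[1]$.

**Corollary 1.** Mean$^{c,t}$-GNN$[w]$ $\cap$ MSO = AFML if and only if $w\ge2$.

For Point 1, give each vertex two real registers $x,y$. An *instruction* replaces $(x,y)$, at all vertices simultaneously, by a continuous function of $(x,y,\mathsf Mx)$. The function may depend on the labels of the vertex. A *program* is a finite sequence of instructions.

A program started from $(0,0)$ can be run by a Mean$^c$-GNN of width two. Indeed, its register contents are bounded by some $B$ across all graphs. Number the label sets, and let a vertex with the $j$-th label set store $(x,y+3Bj)$. Each instruction then prescribes a continuous map on finitely many disjoint closed sets, and this map extends continuously to the whole space. The first layer introduces the offset and the last one removes it.

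**Definition 1.** A bounded feature $f$ is *transparent* if for every $B$ there is a program that turns $(x,y)$ into $(x+f,y)$ at every vertex, on every graph and for all initial register contents in $[-B,B]$.

The difficulty is to apply a nonlinear function to a transparent feature $f$, since a program only ever sees $f$ added to unknown data. The next lemma, proved in Appendix B, overcomes this. Its inner functions can be computed reversibly in a single register, with no access to $z$ other than adding and subtracting it.

**Lemma 2.** There are increasing homeomorphisms $c_1,\dots,c_5$ of $\mathbb R$ and continuous nondecreasing $a_1,\dots,a_5:\mathbb R\to\mathbb R$ such that every continuous $h:[0,1]^2\to\mathbb R$ can be written as
$$h(x,z)=\sum_{j=1}^5\Phi_j\big(c_j(x)+a_j(c_j(x)+z)\big)$$
with continuous $\Phi_j:\mathbb R\to\mathbb R$.

**Lemma 3.** The transparent features include the labels and constants. They are closed under $\mathsf M$ and under continuous functions of any arity.

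*Proof.* Labels and constants are added by one instruction. Sums are obtained by concatenating programs. To add $\lambda f$ with $\lambda\ne0$, divide $x$ by $\lambda$, add $f$, and multiply by $\lambda$. Here and below, subprograms are called on bounded register contents, so suitable bounds $B$ exist. As the registers can be swapped, it suffices to add a new feature to $y$.

The program
$$y\gets y-\mathsf Mx;\quad x\gets x+f;\quad y\gets y+\mathsf Mx;\quad x\gets x-f$$
adds $\mathsf Mf$ to $y$.

Next let $g:\mathbb R\to\mathbb R$ be continuous. After reversible affine rescalings, we may assume that $x$ and $f$ take values in $[0,1]$. Apply Lemma 2 to $h(x,z)=g(z)$. For each $j\in[5]$, run
$$x\gets c_j(x);\quad x\gets x+f;\quad x\gets x+a_j(x);\quad x\gets x-f.$$
Then execute $y\gets y+\Phi_j(x)$ and undo the four displayed steps in reverse order. They can be undone because $c_j$ and $\mathrm{id}+a_j$ are homeomorphisms. In total, $x$ is restored and $y$ grows by $h(x,f)=g(f)$.

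Finally, every continuous function on a cube is a finite sum $\sum_q\Phi_q(\sum_p\phi_{pq}(x_p))$ with continuous unary $\Phi_q$ and $\phi_{pq}$ (Kolmogorov 1957). This gives all arities. ∎

By induction on the layers, every feature computed by a Mean$^c$-GNN is transparent. Running its program from $(0,0)$ proves Point 1.

The reason for Point 2 is that in width one, a vertex must send its whole memory to its predecessors. Irrelevant successors can then be used to cancel the message sent by relevant ones. The proof is in Appendix B.

## 4 Piecewise Linear Setting

We now show that the collapse has no counterpart for ReLU networks.

**Theorem 2.** For every $w\ge1$,
1. Mean$^{pl,t}$-GNN$[w]$ $\subsetneq$ Mean$^{pl,t}$-GNN$[w+1]$;
2. Sum$^{pl,t}$-GNN$[w]$ $\subsetneq$ Sum$^{pl,t}$-GNN.

It suffices to treat $\Pi=\{P\}$. We discuss Point 1 here and adapt the argument to Point 2 in Appendix C.

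We prove the lower bound for a more generous model, which need not remember labels. A *$w$-network* computes $F_0=0\in\mathbb R^w$ and $F_{t+1}=C_{t,P}(F_t,\mathsf MF_t)$, where the label of the vertex selects one of two PL maps $C_{t,0},C_{t,1}:\mathbb R^{2w}\to\mathbb R^w$. Let $\mathcal F_w$ be the linear span of all components of all vectors $F_t$ of all $w$-networks. This space contains $1$, $P$, and every feature occurring in a Mean$^{pl}$-GNN of width $w$. It is closed under $\mathsf M$. Since $w$-networks can be run one after another, any finitely many members of $\mathcal F_w$ lie in the span of the components of a single $w$-network.

Case distinctions on labels are piecewise linear on bounded sets, because
$$e\cdot x=\max(-Be,\min(x,Be))\qquad\text{for }e\in\{0,1\},\ |x|\le B.\tag{2}$$
In particular, every member of $\mathcal F_w$ is computed by some Mean$^{pl}$-GNN.

The hard features are nested sums of absolute values of means. Put
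$$m=2w,\qquad D=2m+2,\qquad N=7m\cdot2^D.$$
Let $T$ be the set of words over $[N]$ of length $1,\dots,D+1$. A word $s$ has *level* $D+1-|s|$, and its *children* are the words $si\in T$. Choose PL functions $\ell_s:\mathbb R\to\mathbb R$ such that the vector $(\ell_s(r))_{s\in T}$ equals each signed unit vector $\pm e_s$ for some rational $r\in[0,1]$. Define
$$g_s=P\cdot\ell_s(\mathsf MP)+(1-P)\sum_{si\in T}|\mathsf Mg_{si}|.$$
The first summand provides pointed graphs on which $(g_s)_{s\in T}$ takes the values $\pm e_s$. We fix one for each value and call them the *stars*.

**Theorem 3.** For some $s$ of level $D$, we have $g_s\notin\mathcal F_w$.

Before turning to the proof, we derive the hierarchy. The next lemma passes from features to properties.

**Lemma 4.** Let $f$ be computed by a Mean$^{pl}$-GNN, and let $\inf f<c<\sup f$. If the property $\mathsf Mf>c$ is in Mean$^{pl,t}$-GNN$[w]$, then $f\in\mathcal F_w$.

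*Proof.* Take a GNN of width $w$ for the property, with vectors $F_t$, output component $o$ and threshold $\theta$. Suppose that $f$ is not in the span of $1$ and the components of the $F_t$. Then there are a finite $\Omega$ and $\xi\in\mathbb R^\Omega$ with $\xi(1)=0$, $\xi(F_t)=0$ for all $t$, and $\xi(f)>0$. Enlarge $\Omega$ so that $f$ takes values on both sides of $c$.

Some distribution with positive weights has $\mu(f)=c$. After scaling $\xi$ down, there is therefore a nonempty open set of distributions $\mu$ such that $\mu\pm\xi$ are distributions and
$$(\mu-\xi)(f)<c<(\mu+\xi)(f).$$
Density of the rational distributions gives $o[\mu-\xi]\le\theta\le o[\mu+\xi]$. By (1), the two outputs are equal. So the output is $\theta$ on two open sets, one of which contains accepted rational distributions and the other rejected ones. This is impossible. ∎

*Proof of Theorem 2, Point 1.* By (2), each $g_s$ is built from $1$ and $P$ using linear combinations, $\mathsf M$ and absolute values. By Theorem 3, $\mathcal F_w$ is therefore not closed under absolute values. Choose $h\in\mathcal F_w$ with $|h|\notin\mathcal F_w$. Then $|h|$ is not constant, so there is a $c$ strictly between its infimum and supremum. By Lemma 4, the property $\mathsf M|h|>c$ cannot be defined in width $w$.

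To define it in width $w+1$, write $h=\sum_t\lambda_t\cdot F_t$ for a single $w$-network. Run this network in $w$ components. In the last component, accumulate the sum on top of an offset $3BP$, where $B$ bounds all partial sums. The label can be recovered from this component by a PL function, so each step is PL by (2). Two further layers compute $|h|$ and $\mathsf M|h|$. ∎

The proof of Theorem 3 has two parts. We first examine a $w$-network near a generic distribution at which all the means $\mathsf Mg_s$ vanish. There the network behaves nonlinearly only on linear combinations of these means. It can use such a combination only after the successors have produced the corresponding absolute values. The following definition records these constraints without reference to graphs.

Let $\Delta=\mathbb R^T$, with coordinate functions $d_s$. Let $\mathcal D$ be the space of linear forms on $\Delta$, and $\mathcal P$ the space of positively homogeneous PL functions on $\Delta$. Define a linear map $K:\mathcal D\to\mathcal P$ by
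$$K(d_s)=\sum_{si\in T}|d_{si}|.$$
For $I\subseteq\mathcal D$, let $I^\perp\subseteq\Delta$ be the common kernel. We write $\langle\Gamma\rangle$ for the span of the components of a map $\Gamma$.

**Definition 2.** A *kink machine* consists of maps $\Gamma_0,\dots,\Gamma_L\in\mathcal P^m$ and subspaces $E_0,\dots,E_L\subseteq\mathcal P$ and $I_0,\dots,I_{L-1}\subseteq\mathcal D$, each of dimension at most $m$, such that:

- **(M1)** if $\Gamma_t(x)=\Gamma_t(x')$ and $x-x'\in I_t^\perp$, then $\Gamma_{t+1}(x)=\Gamma_{t+1}(x')$;
- **(M2)** $\langle\Gamma_t\rangle\subseteq E_t$ and $E_{t+1}\subseteq E_t+\langle\Gamma_{t+1}\rangle$;
- **(M3)** $K(I_t)\subseteq E_t+\mathcal D$.

It *succeeds* if $K(d_s)\in\mathcal D+\sum_tE_t$ for all $s$ of level $D$.

Thus $\Gamma_t$ is a state that is updated by reading the forms in $I_t$, and $E_t$ holds linear combinations of present and past states. Theorem 3 follows from the next two lemmas, which are proved in Appendix C.

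**Lemma 5.** If $g_s\in\mathcal F_w$ for all $s$ of level $D$, then some kink machine succeeds.

**Lemma 6.** No kink machine succeeds.

For Lemma 6, we descend through the levels of $T$ along nested intervals of time. At each level we find one more dimension that is occupied throughout the interval by data that is not read again. After $2m+1$ steps, more dimensions are occupied than the machine has.

## 5 Conclusion

For GNNs with mean aggregation, depth can replace all but two dimensions when combination functions are continuous. When they are piecewise linear, every dimension counts. The hierarchy concerns exact classification: approximating the combination functions in Theorem 1 shows that piecewise linear GNNs of width two approximate every feature of a Mean$^c$-GNN uniformly.

Two questions remain. Our separating properties for mean aggregation depend on the proportions of successors, so they are not in AFML and hence not in MSO. We do not know whether a fixed width suffices for piecewise linear Mean-GNNs to express all of AFML. Also, the number of layers used in Theorem 1 is exponential in the depth of the original GNN, and we do not know whether this is necessary.

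## References

- Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Arora, R.; Basu, A.; Mianjy, P.; Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. *ICLR*.
- Barceló, P.; Geerts, F.; Lanzinger, M.; Pakhomenko, K.; Van den Bussche, J. 2025. A logical view of GNN-style computation and the role of activation functions. arXiv:2512.19332.
- Barceló, P.; Kostylev, E.; Monet, M.; Pérez, J.; Reutter, J.; Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Ben-Or, M.; Cleve, R. 1992. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21.
- Bravo, C.; Kozachinskiy, A.; Rojas, C. 2024. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966.
- Buhrman, H.; Cleve, R.; Koucký, M.; Loff, B.; Speelman, F. 2014. Computing with a full memory: catalytic space. *STOC*.
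- Cook, S.; McKenzie, P.; Wehr, D.; Braverman, M.; Santhanam, R. 2012. Pebbles and branching programs for tree evaluation. *ACM Trans. Comput. Theory* 3.
- Hanin, B. 2019. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics* 7.
- Kahane, J.-P. 1975. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13.
- Kolmogorov, A. N. 1957. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- Kuusisto, A.; Lutz, C. 2026. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011.
- Loukas, A. 2020. What graph neural networks cannot learn: depth vs width. *ICLR*.
- Paterson, M.; Hewitt, C. 1970. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*.
- Schönherr, M.; Lutz, C. 2025. Logical characterizations of GNNs with mean aggregation. arXiv:2507.18145.
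- Wagstaff, E.; Fuchs, F.; Engelcke, M.; Posner, I.; Osborne, M. 2019. On the limitations of representing functions on sets. *ICML*.

## A Proofs for Section 2

*Proof of Proposition 1.* We use codes that are linearly independent over $\mathbb Q$, as do Bravo, Kozachinskiy, and Rojas (2024). Each $F_t$ takes countably many values. Encode the $i$-th one by the logarithm of the $i$-th prime. The first layer encodes $F_0$, and the last one outputs the classification, 0 or 1.

A sum of codes is the logarithm of a positive integer and determines the multiset of encoded vectors. Each new combination function is therefore prescribed on a closed discrete set and extends continuously. This gives Point 1. A mean of codes determines the proportions of the encoded vectors, which gives Point 2.

With max aggregation, each $F_t$ takes finitely many values. We simulate a layer by asking, for each value in turn, whether it occurs at a successor. A vertex stores $i+nb$, where $i\in[n]$ encodes its knowledge so far and the bit $b$ says whether it has the value in question. The answer is positive exactly if the maximum exceeds $n$. Only finitely many arguments occur, so PL interpolation gives Point 3. ∎

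## B Proofs for Section 3

### B.1 Proof of Lemma 2

Let $\mathcal X$ be the set of tuples $(c_j,a_j)_{j\in[5]}$ of continuous nondecreasing functions $c_j:[0,1]\to[0,1]$ and $a_j:[0,2]\to[0,1]$. It is complete in the supremum metric. The functions
$$\psi_j(x,z)=c_j(x)+a_j(c_j(x)+z)$$
depend continuously on the tuple. For a nonzero $h\in C([0,1]^2)$, let $U_h$ be the set of tuples for which there are continuous $\Phi_j$ with
$$\|\Phi_j\|\le\tfrac13\|h\|,\qquad\Big\|h-\sum_j\Phi_j\circ\psi_j\Big\|<\tfrac34\|h\|.$$
This set is open, since the same $\Phi_j$ work for nearby tuples.

**Claim.** $U_h$ is dense.

The *$j$-gaps of order $n$* are the open intervals $\big(\frac{5i+j}{5n},\frac{5i+j+1}{5n}\big)$ with $i\in\mathbb Z$. The *$j$-cells of order $n$* are the closed intervals between consecutive $j$-gaps. For fixed $n$, each real lies in a $j$-gap for at most one $j\in[5]$, and translation by $1/n$ permutes the $j$-cells.

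Fix a tuple and $\varepsilon>0$. For sufficiently large $n$, the function $h$ varies by less than $\|h\|/12$ on rectangles with sides at most $1/n$, and we can make the following changes within $\mathcal X$, moving each function by less than $\varepsilon$.

1. Make $c_j$ constant on each $j$-cell of order $n$, with distinct rational values on distinct cells. Let $n'\ge n$ be a common multiple of all their denominators.
2. Make $a_j$ constant on each $j$-cell of order $n'$, with irrational differences between the values on distinct cells.

Let $A$ and $B$ be $j$-cells of orders $n$ and $n'$ that meet $[0,1]$. Then $c_j(A)+B$ is a $j$-cell of order $n'$. So on the *$j$-rectangle* $(A\times B)\cap[0,1]^2$, the function $\psi_j$ has the constant value
$$c_j(A)+a_j(c_j(A)+B).$$
This value determines the rectangle. Its class modulo $\mathbb Q$ determines the cell $c_j(A)+B$. From this we obtain $c_j(A)$, then $A$, and then $B$.

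We can thus let $\Phi_j$ send the value on each $j$-rectangle to one third of the value of $h$ at some point of that rectangle, and interpolate with $\|\Phi_j\|\le\|h\|/3$. Every point of the square lies in a $j$-rectangle for at least three indices $j$. Three such terms sum to within less than $\|h\|/12$ of $h$. The other two contribute at most $2\|h\|/3$ in absolute value. This proves the claim.

For rationals $r<r'$ in $[0,1]$, the condition $c_j(r)<c_j(r')$ is also open and dense. By Baire's theorem, some tuple has strictly increasing $c_j$ and lies in $U_{h'}$ for all $h'$ from a countable dense set of nonzero functions.

Given $h\ne0$, choose such an $h'$ with $\|h-h'\|\le\|h\|/14$. Its functions $\Phi_j$ have norm at most $\|h\|$ and represent $h$ up to an error of at most $\frac78\|h\|$. Repeat this with the error in place of $h$, and sum the resulting uniformly convergent series. Finally, extend $c_j$ to a homeomorphism of $\mathbb R$ and $a_j$ to a continuous nondecreasing function on $\mathbb R$. ∎

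### B.2 Proof of Theorem 1, Point 2

Suppose that a Mean$^{c,t}$-GNN with scalar features $F_1,\dots,F_L$ defines the formula. Call $t\in[L]$ *idle* if $F_t$ is constant on the unlabeled vertices that have a successor.

**Claim 1.** If $t$ is not idle, there are pointed graphs $v_t,v_t'$ with unlabeled distinguished vertices such that $F_t(v_t)\ne F_t(v_t')$, and moving weight between $v_t$ and $v_t'$ never changes $F_t[\mu]$.

Let $k$ be least such that, on unlabeled vertices with a successor, $F_t$ depends only on the unraveling up to depth $k$. Then $1\le k\le t$. By minimality, there are such vertices $v_t,v_t'$ with different values of $F_t$ and isomorphic unravelings up to depth $k-1$. Replacing a successor $v_t$ of a root by $v_t'$ preserves the unraveling of the root up to depth $k$. This proves the claim for rational distributions, and continuity extends it to all distributions.

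Let $u_0,u_1,u_2$ be vertices labeled $\{P\}$. Here $u_0$ is a leaf, the only successor of $u_1$ is a leaf labeled $\{P\}$, and the only successor of $u_2$ is an unlabeled leaf. Let $\Omega$ consist of these three and all $v_t,v_t'$. Let $\beta$ be uniform on $\Omega\setminus\{u_1,u_2\}$.

Call a distribution $\mu$ *good* if it is rational and $\mu_{u_1}\mu_{u_2}>0$. Call it *bad* if $\mu_{u_1}\mu_{u_2}=0$, whether or not it is rational. Good distributions are accepted, and rational bad ones are rejected. As $\beta$ is a limit of good distributions, the threshold must be strict, say $F_L>\theta$. By continuity, $F_L[\nu]\le\theta$ for all bad $\nu$. The next claim thus gives a contradiction for $t=L$.

**Claim 2.** For each $t\in[L]$, there are a good $\mu$ and a bad $\nu$, both arbitrarily close to $\beta$, with $F_t[\mu]=F_t[\nu]$.

Put $\mu_\varepsilon=\beta+\varepsilon(u_1+u_2-2u_0)$ for small rational $\varepsilon>0$. For $t=1$, take $\mu_\varepsilon$ and $\beta$, which have the same label means. Now suppose that the claim holds for $t$.

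If $t$ is not idle, take $\mu,\nu$ as in the claim. The difference $\mu(F_t)-\nu(F_t)$ tends to 0 as they approach $\beta$. We can cancel it by adding a correspondingly small multiple of $v_t-v_t'$ to $\nu$. The result is a bad distribution, with the same value of $F_t[\cdot]$ by Claim 1. Now (1) gives the claim for $t+1$.

If $t$ is idle, put $\alpha_i=F_t(u_i)-F_t(u_0)$. By symmetry, assume $|\alpha_1|\ge|\alpha_2|$. Then $\alpha_1+\alpha_2=\lambda\alpha_1$ for some $\lambda\in[0,2]$. The good distribution $\mu_\varepsilon$ and the bad distribution $\beta+\lambda\varepsilon(u_1-u_0)$ give the same mean of $F_t$. Since $F_t[\cdot]$ is constant, (1) applies again. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 5

Take a $w$-network $F_0,\dots,F_L$ whose components span a space containing all $g_s$ of level $D$. Write $C_t=C_{t,0}$, so that (1) holds. Let $U$ be the span of $1$, all $g_s$ with $s\in T$, and the components of all $F_t$. Since $U$ has finite dimension, there is a finite $\Omega$, containing the stars, such that restriction to $\Omega$ is injective on $U$. Put
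$$Z=\{z\in\mathbb R^\Omega\mid z(1)=0\},\qquad d(z)=(z(g_s))_{s\in T},\qquad V=\{z\in Z\mid d(z)=0\}.$$
Because of the stars, $d:Z\to\Delta$ is onto, and some distribution with positive weights satisfies $\mu(g_s)=0$ for all $s$. These distributions form a convex open subset $O$ of a translate of $V$.

*Choosing a generic distribution.* Let $Y_t(\mu)=(F_t[\mu],\mu(F_t))$. We shrink $O$ successively for $t=0,\dots,L-1$, keeping it nonempty, convex and relatively open. Suppose that $Y_t$ is affine on $O$, as $Y_0$ is. Shrink $O$ so that every hyperplane of the arrangement of $C_t$ either contains $Y_t(O)$ or misses it. Then $Y_{t+1}$ is affine on $O$. Fix $\beta$ in the final set $O$.

For $h\in U$, let $\hat h:Z\to\mathbb R$ be the germ of $h[\cdot]$ at $\beta$. Since $g_s[\mu]=\sum_{si\in T}|\mu(g_{si})|$, we have
$$\hat g_s=K(d_s)\circ d.\tag{3}$$
Let $\hat C_t$ be the germ of $C_t$ at $Y_t(\beta)$. The chain rule gives $\hat F_{t+1}(z)=\hat C_t(\hat F_t(z),z(F_t))$. By the choice of $\beta$, Lemma 1 applies to $\hat C_t$ and the subspace
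$$W_t=\{(\hat F_t(v),v(F_t))\mid v\in V\}\subseteq\mathbb R^{2w}.$$
Extend $\hat C_t|W_t$ to a linear map $A_t:\mathbb R^{2w}\to\mathbb R^w$. Then $\tilde C_t=\hat C_t-A_t$ is invariant under translation by $W_t$ and vanishes on $W_t$.

*Splitting off the linear part.* Define vectors of features $\Lambda_t\in U^w$ by $\Lambda_0=0$ and $\Lambda_{t+1}=A_t(\Lambda_t,F_t)$. Put $\gamma_t(z)=\hat F_t(z)-z(\Lambda_t)$. Then $\gamma_0=0$ and
$$\gamma_{t+1}(z)=A_t(\gamma_t(z),0)+\tilde C_t\big((\gamma_t(z),0)+(z(\Lambda_t),z(F_t))\big).\tag{4}$$
By induction on $t$, every $v\in V$ satisfies $\gamma_t(v)=0$ and hence $(v(\Lambda_t),v(F_t))\in W_t$.

So if a linear functional $\alpha$ on $\mathbb R^{2w}$ vanishes on $W_t$, then the form $z\mapsto\alpha(z(\Lambda_t),z(F_t))$ vanishes on $V$. It therefore equals $\iota_\alpha\circ d$ for a unique $\iota_\alpha\in\mathcal D$. Let $I_t$ be the space of these $\iota_\alpha$. Its dimension is at most $2w=m$.

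The values of the forms in $I_t$ at $d(z)$ determine $(z(\Lambda_t),z(F_t))$ modulo $W_t$. By (4), these values and $\gamma_t(z)$ determine $\gamma_{t+1}(z)$. It follows by induction that $\gamma_t=\Gamma_t\circ d$ for maps $\Gamma_t\in\mathcal P^w$ that satisfy (M1).

*The remaining conditions.* Put $R_0=0$ and $R_{t+1}=A_t(R_t,\Gamma_t)$. The spaces $E_t=\langle R_t\rangle+\langle\Gamma_t\rangle$ have dimension at most $m$ and satisfy (M2). The map $\hat F_t-\Gamma_t\circ d$ is linear by definition. By induction, so is $\hat\Lambda_t-R_t\circ d$.

Let $\iota_\alpha=\sum_sc_sd_s\in I_t$. The feature
$$h=\sum_sc_sg_s-\alpha(\Lambda_t,F_t)\in U$$
satisfies $z(h)=0$ for all $z\in Z$. It is thus constant on $\Omega$, and hence constant everywhere by the choice of $\Omega$. Therefore $\hat h=0$. By (3), $K(\iota_\alpha)-\alpha(R_t,\Gamma_t)$ is linear, which proves (M3).

For $s$ of level $D$, the feature $g_s$ is a linear combination of components of the $F_t$. Taking germs and using (3) gives $K(d_s)\in\mathcal D+\sum_t\langle\Gamma_t\rangle$. After padding each $\Gamma_t$ with zeros, we have a kink machine that succeeds. ∎

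### C.2 Proof of Lemma 6

Fix a kink machine. Let $\Delta_k$ and $\Delta_{\ge k}$ be the subspaces of $\Delta$ supported on level $k$ and on levels at least $k$. For an integer interval $J=[a,b)\subseteq[0,L)$, put
$$I_J=\sum_{t\in J}I_t,\qquad n_k(J)=\dim(I_J|\Delta_k).$$
Thus $n_k(J)$ counts the independent forms of level $k$ read during $J$. It is monotone and subadditive in $J$, and at most $m$ on singletons.

We first show that producing many forms at one level requires reading many at the level below.

**Lemma 7.** Let $J=[a,b)$ and $0\le k<D$. If a subspace $B\subseteq\mathcal D$ satisfies $K(B)\subseteq\mathcal D+\sum_{t=a}^bE_t$, then
$$\dim(B|\Delta_{k+1})\le n_k(J)+3m.$$
In particular, $n_{k+1}(J)\le n_k(J)+3m$.

*Proof.* Choose $x\in\Delta$ with no zero coordinate such that all $\Gamma_t$ and all members of $E_a$ are linear near $x$ and near $-x$. For functions $f$ with this property, put $\delta f=\partial_xf-\partial_{-x}f\in\mathcal D$. The map $\delta$ vanishes on $\mathcal D$.

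If $u\in I_J^\perp$ and $\partial_x\Gamma_a(u)=0$, then (M1) gives $\partial_x\Gamma_t(u)=0$ for $a\le t\le b$. Hence $\langle\partial_x\Gamma_t\rangle\subseteq I_J+\langle\partial_x\Gamma_a\rangle$, and likewise at $-x$. By (M2), $\sum_{t=a}^bE_t\subseteq E_a+\sum_{t=a}^b\langle\Gamma_t\rangle$. Therefore
$$\delta K(B)\subseteq I_J+\delta(E_a)+\langle\partial_x\Gamma_a\rangle+\langle\partial_{-x}\Gamma_a\rangle,$$
so $\delta K(B)|\Delta_k$ has dimension at most $n_k(J)+3m$.

On the other hand, $\delta K(d_s)=2\sum_{si\in T}\operatorname{sgn}(x_{si})\,d_{si}$. Thus $\delta K(\iota)$ vanishes on $\Delta_k$ exactly if $\iota$ vanishes on $\Delta_{k+1}$. So $\delta K(B)|\Delta_k$ and $B|\Delta_{k+1}$ have the same dimension. For the last statement, take $B=I_J$ and use (M3). ∎

We next define the quantity that grows along the descent. Fix an arrangement of hyperplanes through the origin on whose chambers all $\Gamma_t$ are linear. A point $p\in\Delta_{\ge k}$ is *$k$-generic* if every hyperplane of the arrangement through $p$ contains $\Delta_{\ge k}$. Such points are dense in $\Delta_{\ge k}$, and Lemma 1 applies at them with $W=\Delta_{\ge k}$.

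A *$k$-position* is a pair $(p,J)$ of a $k$-generic point and an interval $J=[a,b)$. With it we associate
$$X=\Delta_{\ge k}\cap I_J^\perp,\qquad H_t=\partial_p\Gamma_t(X).$$
Let $J'=[a',b')\subseteq J$. A linear functional $\kappa$ on $\mathcal P$ is *frozen on $J'$* if it vanishes on $\mathcal D$ and there is a $\xi\in X$ with
$$\kappa(\Gamma_t)=\partial_p\Gamma_t(\xi)\qquad\text{for }a'\le t\le b'.$$
Here $\kappa$ is applied componentwise. These functionals form a vector space. Let $\mathcal C(J')$ be the subspace of those that also vanish on $K(\mathcal D)$. The *load* of the position is
$$\dim H_b+\dim(\mathcal C(J)|E_b).$$
It lies between 0 and $2m$.

Germs inherit (M1). So for $\xi\in X$ and $t\in J$, the equality $\partial_p\Gamma_t(\xi)=0$ implies $\partial_p\Gamma_{t+1}(\xi)=0$. Together with (M2), this gives:

**(∗)** If $\kappa$ is frozen on $J'$ and vanishes on $E_t$ for some $t\in J'$, then it vanishes on $E_{t+1}$.

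In particular, both $\dim H_t$ and $\dim(\mathcal C(J)|E_t)$ are nonincreasing for $a\le t\le b$.

**Lemma 8.** Let $0\le k<D$, $r\ge1$ and $3(r+m)\le N$. For every $(k+1)$-position $(p,J)$ with $n_{k+1}(J)\ge2r+6m$, there is a $k$-position $(p',J')$ with $n_k(J')\ge r$ and strictly greater load.

*Proof.* Suppose not. Throughout, $X$, $H_t$, $\mathcal C$ and *frozen* refer to $(p,J)$, where $J=[a,b)$. Write $\hat\Gamma_t=\partial_p\Gamma_t$. Call $J'\subseteq J$ *rich* if $n_k(J')\ge r$.

**Claim 1.** If $J'=[a',b')$ is rich, then

1. $\hat\Gamma_{b'}(y)\in H_{b'}$ for all $y$ in $X'=\Delta_{\ge k}\cap I_{J'}^\perp$;
2. $\mathcal C(J')|E_{b'}=\mathcal C(J)|E_{b'}$.

Let $q\in\Delta_{\ge k}$ be small and such that $p'=p+q$ is $k$-generic. Then $\partial_{p'}\Gamma_t=\partial_q\hat\Gamma_t$. By Lemma 1, this map agrees with $\hat\Gamma_t$ on $\Delta_{\ge k+1}$. Moreover, $X\subseteq X'$.

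Consider the two spaces whose dimensions make up the load of the $k$-position $(p',J')$. The first is $\partial_q\hat\Gamma_{b'}(X')$, and it contains $H_{b'}$. The second contains $\mathcal C(J')|E_{b'}$, which in turn contains $\mathcal C(J)|E_{b'}$. By the monotonicity noted above, the dimensions of $H_{b'}$ and $\mathcal C(J)|E_{b'}$ already add up to at least the load of $(p,J)$. As the load does not increase, all these inclusions are equalities. This proves Part 2.

It also shows that $\partial_q\hat\Gamma_{b'}(X')\subseteq H_{b'}$ for a dense set of small $q\in\Delta_{\ge k}$. So the positively homogeneous PL map $\Delta_{\ge k}\to\mathbb R^m/H_{b'}$ induced by $\hat\Gamma_{b'}$ has derivative zero along $X'$ on every chamber. By continuity it is invariant under translation by $X'$. It vanishes at 0, which proves Part 1.

Cut $J$ greedily into consecutive intervals $J_i=[t_{i-1},t_i)$, $i\in[n]$. Each of $J_1,\dots,J_{n-1}$ is a shortest rich interval with its left endpoint. The last interval $J_n$ is not rich and may be empty. Then $n_k(J_i)<r+m$ for all $i$. By Lemma 7,
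$$n_{k+1}(J_1\cup J_2)<2r+5m,\tag{5}$$
where $J_2=\emptyset$ if $n=1$. In particular, $n\ge3$.

Say that a functional $\kappa$ *represents* $\lambda\in\Delta_{k+1}$ if $\kappa(K\iota)=\iota(\lambda)$ for all $\iota\in\mathcal D$.

**Claim 2.** For $3\le i\le n$, there are functionals $\kappa^i_\lambda$, depending linearly on $\lambda\in\Delta_{k+1}$, that represent $\lambda$ and are frozen on $J_{i-1}\cup J_i$.

It suffices to treat $\lambda=e_s$ with $s$ of level $k+1$. Let $J^*=J_{i-2}\cup J_{i-1}\cup J_i$. Since $n_k(J^*)<N$, there is a $y\in I_{J^*}^\perp$, supported on the children of $s$, with $\sum_j|y_{sj}|=\frac12$. Define
$$\kappa(f)=\partial_pf(y)+\partial_pf(-y).$$
This functional vanishes on $\mathcal D$. As $p$ is zero on level $k$, we have $\kappa(Kd_s)=1$. For $s'\ne s$, the vector $y$ is zero on the children of $s'$, so $\kappa(Kd_{s'})=0$. Thus $\kappa$ represents $e_s$.

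Part 1 of Claim 1, applied to $J_{i-2}$, gives $\xi^+,\xi^-\in X$ with
$$\hat\Gamma_t(\pm y)=\hat\Gamma_t(\xi^\pm)$$
for $t=t_{i-2}$. All of $y,\xi^+,\xi^-$ lie in $I_{J^*}^\perp$. By (M1), the equalities persist up to $t=t_i$. Hence $\kappa(\Gamma_t)=\hat\Gamma_t(\xi^++\xi^-)$ for $t_{i-2}\le t\le t_i$, which proves the claim.

**Claim 3.** Suppose that $\kappa^3_\lambda$ vanishes on $E_{t_2}$. Then for $3\le i\le n$, some functional $\theta_i$ represents $\lambda$, is frozen on $J_i$, and vanishes on $E_t$ for $t_{i-1}\le t\le t_i$.

By (∗), it suffices to ensure vanishing on $E_{t_{i-1}}$. Take $\theta_3=\kappa^3_\lambda$. Given $\theta_i$ with $i<n$, consider $\kappa^{i+1}_\lambda-\theta_i$. Both terms are frozen on $J_i$ and represent $\lambda$, so the difference lies in $\mathcal C(J_i)$. As $J_i$ is rich, Part 2 of Claim 1 gives an $\eta\in\mathcal C(J)$ that agrees with it on $E_{t_i}$. Put
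$$\theta_{i+1}=\kappa^{i+1}_\lambda-\eta.$$
This functional represents $\lambda$ and is frozen on $J_{i+1}$. On $E_{t_i}$ it agrees with $\theta_i$, and therefore vanishes. This proves the claim.

The vectors $\lambda$ to which Claim 3 applies form a subspace of codimension at most $m$ in $\Delta_{k+1}$. Take such a $\lambda$, and let $\iota\in I_t$ with $t\in J_i$ and $i\ge3$. By (M3),
$$\iota(\lambda)=\theta_i(K\iota)=0.$$
Thus $n_{k+1}(J_3\cup\dots\cup J_n)\le m$. Together with (5), this gives $n_{k+1}(J)<2r+6m$, a contradiction. ∎

We can now prove Lemma 6. Put $r_k=(7\cdot2^k-6)m$. Then $r_{k+1}=2r_k+6m$, and $3(r_k+m)\le N$ for $k\le D-2$.

Suppose that the machine succeeds. Lemma 7, applied to the span of the $N$ forms $d_s$ of level $D$, gives
$$n_{D-1}([0,L))\ge N-3m\ge r_{D-1}.$$
Start from any $(D-1)$-position with interval $[0,L)$. Apply Lemma 8 with $r=r_k$ for $k=D-2,\dots,0$. The resulting position has load at least $D-1=2m+1$, which is impossible. ∎

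### C.3 Proof of Theorem 2, Point 2

Let $\mathsf S$ denote the sum over the successors, and define $w$-networks and $\mathcal F_w$ with $\mathsf S$ in place of $\mathsf M$. Choose bounded PL functions $\ell_s$ with $\ell_s(0)=0$ such that $(\ell_s(n))_{s\in T}$ equals each $\pm e_s$ for some positive integer $n$. Put
$$g_s=\ell_s(\mathsf SP)+\sum_{si\in T}|\mathsf Sg_{si}|.$$
These features are computed by Sum$^{pl}$-GNNs and vanish at leaves. So vertices with suitable numbers of $P$-labeled leaves as successors serve as stars.

**Claim.** For some $s$ of level $D$, we have $g_s\notin\mathcal F_w$.

A vector $\mu\in\mathbb N^\Omega$ now gives the multiplicities of the successors of an unlabeled root. Let $h$ be a linear combination of $1$, the $g_s$, and components of a $w$-network. Recursion (1) extends the value of $h$ at the root to a PL function $h\langle\mu\rangle$ on $\mathbb R^\Omega$. On the positive orthant, define
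$$h[\mu]=\lim_{c\to\infty}h\langle c\mu\rangle/c.$$
This function is PL and is determined by the values of $h$ at integer points. It is thus linear in $h$ and zero for constant $h$. As the $\ell_s$ are bounded, $g_s[\mu]=\sum_{si\in T}|\mu(g_{si})|$. As PL maps are Lipschitz, the $F_t[\mu]$ satisfy (1) with $C_t$ replaced by the PL map $x\mapsto\lim_{c\to\infty}C_t(cx)/c$.

These are the only facts about $h[\mu]$ used in Appendix C.1. That proof therefore applies with the positive orthant in place of the distributions and with $Z=\mathbb R^\Omega$. The claim follows from Lemma 6.

Fix such a $g=g_s$. The property $\mathsf Sg>0$ is in Sum$^{pl,t}$-GNN. Suppose that it is defined in width $w$, with vectors $F_t$ and output component $o$. Since $g\notin\mathcal F_w$, there are a finite $\Omega$ containing the stars and a $\xi\in\mathbb R^\Omega$ with $\xi(g)>0$ and $\xi(F_t)=0$ for all $t$. The function $o\langle\cdot\rangle$ is invariant under translation along $\xi$. It is therefore affine on the chambers of an arrangement whose hyperplanes are all parallel to $\xi$.

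None of these hyperplanes is parallel to the hyperplane $\mu(g)=0$. So some positive vector with $\mu(g)=0$ is parallel to none of them. Let $O$ be a sufficiently narrow open cone around this vector. All points of $O$ far from the origin lie in one chamber. There, $o\langle\mu\rangle=\lambda(\mu)+c$ for a constant $c$ and a linear form $\lambda$ with $\lambda(\xi)=0$.

Integer points of $O$ are accepted exactly if $\mu(g)>0$. Following rational rays to infinity shows that, on $O$, we have $\lambda\ge0$ where $\mu(g)>0$ and $\lambda\le0$ where $\mu(g)<0$. Hence $\lambda$ vanishes on the hyperplane $\mu(g)=0$. It also vanishes at $\xi$, so $\lambda=0$. The output is then constant on the far part of $O$, which contains both accepted and rejected integer points. This is a contradiction. ∎
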